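# HOW CONSERVATIVE MUST A TRACTABLE ROBUST COUNTERPART BE? QUADRATIC AND TWO-STAGE LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

The loss incurred by a safe approximation of a robust counterpart is measured by the factor by which it effectively enlarges the uncertainty set. We study the best factor attainable in (randomized) polynomial time for two generic NP-hard problems. For a linear program with fixed recourse, $m$ constraints and $k$-dimensional ellipsoidal uncertainty, we attain $O((k\ln m)^{1/4})$. For a convex quadratic constraint of rank $k$ whose data range over an affine image of a polytope with $m$ facets, we attain $O((k\ln m)^{1/2})$. If this image is symmetric about the nominal data, an explicit semidefinite program attains $O((k\ln m)^{1/4})$. The quadratic bounds extend to intersections of ellipsoids having the nominal data in their relative interiors.

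Under the randomized Exponential Time Hypothesis, none of the three exponents of $k$ can be lowered, even at the price of a factor polylogarithmic in the input length. The hard instances have $k$ polylogarithmic in the input length. Under the same hypothesis, the two-stage problem with box uncertainty requires an exponent of at least $1/3$. As a by-product, one linear program approximates the diameter of a $k$-dimensional polytope with $m$ facets within $O((k\ln m)^{1/4})$.

*AMS subject classification.* Primary: 90C17, 90C60. Secondary: 90C05, 90C22.
*Key words.* Robust optimization, level of conservativeness, quadratic programming, adjustable robust counterpart, norm maximization, hardness of approximation.

## 1 Introduction

**Approximate robust counterparts.** We minimize $c^Tx$ over a polyhedron $\mathcal X$, subject to a constraint whose data are affected by a perturbation from a convex set $\mathcal V\ni0$. Let $G(\rho)$ be the set of $x\in\mathcal X$ that satisfy the constraint for every perturbation in $\rho\mathcal V$, and put
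$$\mathrm{Opt}(\rho)=\inf\{c^Tx: x\in G(\rho)\}.$$
Following Ben-Tal and Nemirovski (1998), we call a program an *$\alpha$-conservative approximation* of the robust counterpart if the projection of its feasible set on the $x$-space contains $G(\alpha)$ and is contained in $G(1)$.

We also use an algorithmic version of this notion. An *$\alpha$-conservative test* takes a rational $x\in\mathcal X$. It either confirms that $x\in G(1)$, or returns a perturbation in $\alpha\mathcal V$ for which $x$ is infeasible. Our tests never err, and run in expected polynomial time.

For the constraints below, a violated scenario yields a hyperplane separating $x$ from $G(\alpha)$. So if $\mathcal X$ is bounded, a test can drive the ellipsoid method (Grötschel, Lovász and Schrijver (1988), Chapter 3). Given $\gamma$ and $\epsilon>0$, the method either finds $x\in G(1)$ with $c^Tx\le\gamma$, or shows that $\{x\in G(\alpha):c^Tx\le\gamma\}$ has volume at most $\epsilon$. Its expected running time is polynomial in the input length and in $\ln(1/\epsilon)$.

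**The problems.** The first problem is the *uncertain quadratic constraint*
$$(Q)\qquad \|p(x)+P(x)\zeta\|_2^2\le\lambda(x)\,[\tau(x)+\sigma^T(x)\zeta],\quad \lambda(x)\ge0,\quad \tau(x)+\sigma^T(x)\zeta\ge0 .$$
Here $p,P,\lambda,\tau,\sigma$ are affine in $x$, and $P(x)$ has rank at most $k$.

- For $\lambda\equiv1$ this is a general uncertain convex quadratic constraint.
- For $\lambda\equiv\tau$, $\sigma\equiv0$ it is a conic quadratic constraint with a certain right hand side. An independently perturbed right hand side adds only one robust linear constraint.

The second problem is the *two-stage linear constraint*
$$(T)\qquad \exists y:\quad b(x)+A(x)u+By\ge0 .$$
It has $m$ rows, $b$ and $A$ are affine in $x$, and $y$ is chosen after the perturbation $u\in\mathbf R^k$ is seen. Ellipsoidal uncertainty means that $\mathcal V$ is the unit Euclidean ball. Eliminating $y$ turns $(T)$ into a piecewise linear constraint that is concave in the data.

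**Motivation.** Ben-Tal and Nemirovski (1998) proposed intersections of ellipsoids as the basic model of uncertainty. They showed that such sets make the robust counterpart of $(Q)$ NP-hard, and they introduced the level of conservativeness as a way to live with NP-hardness. This raises the question of how small the level can be made.

The same question arises for $(T)$, where the standard remedy is to restrict $y$ to be affine in $u$. This can lose a factor $\sqrt k$. For the system $y_j\ge\pm u_j$, $\sum_jy_j\le x$, the robust optimal value of $x$ is $\sqrt k$. An affine rule must have all its constant terms at least $1$, and so needs $x\ge k$.

**Previous work.** For $m$ *concentric* ellipsoids, Nemirovski, Roos and Terlaky (1999) and Ben-Tal, Nemirovski and Roos (2002) obtained the level $O(\sqrt{\ln m})$. Their argument needs the common center. It does not cover a general polytope, or a symmetric projection of one.

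For a general convex set in $\mathbf R^k$, the largest Euclidean norm of its points can be approximated within $O(\sqrt{k/\ln k})$. This is optimal when the set is given by an oracle (Brieden et al. (2001)). We know of no better exponent for general explicitly given polytopes.

Two-stage robust problems and affine rules were introduced by Ben-Tal et al. (2004). Consider the monotone model in which every constraint has its own nonnegative uncertain right hand side. There Bertsimas and Goyal (2012) proved a ratio $O(\sqrt k)$ for affine rules, and Ben-Tal, El Housni and Goyal (2020) obtained $O(k^{1/4})$ for the Euclidean ball. We assume no monotonicity.

Our certificates are products of pairs of linear inequalities, the first level of the technique of Sherali and Adams (1990). Such certificates have been used in robust optimization by Xu and Burer (2018) and by Mittal, Gokalp and Hanasusanto (2020). What is new here is their guarantee. The rounding step is related to that of Nemirovski, Roos and Terlaky. Testing a short list of candidate points is also the idea behind the algorithm of Hopkins and Tiegel (2026) for $2\to q$ norms.

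Inapproximability results for quadratic programming and norm maximization are due to Bellare and Rogaway (1995), Brieden (2002) and, for sections of the $\ell_1$ ball, Bhattiprolu (2026). We know of no earlier bound that is a power of $k$. Our reduction uses the birthday repetition of Aaronson, Impagliazzo and Moshkovitz (2014), with random sets of clauses as in Dinur and Manurangsi (2018).

**Summary of results.** Below, $L$ is the input length, and $\epsilon>0$ and $C\ge0$ are arbitrary constants. For $(Q)$, $m$ is the number of facets of the polytope whose image is the set of data. The last column assumes the randomized Exponential Time Hypothesis.

| Problem | Attainable level | Not attainable in polynomial time |
|---|---|---|
| $(T)$, ellipsoid | $O((k\ln m)^{1/4})$, by a test | $k^{1/4-\epsilon}(\ln L)^C$ |
| $(Q)$, symmetric set of data | $O((k\ln m)^{1/4})$, by an explicit program | $k^{1/4-\epsilon}(\ln L)^C$ |
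| $(Q)$, any polytope | $O((k\ln m)^{1/2})$, by a test | $k^{1/2-\epsilon}(\ln L)^C$ |
| $(T)$, box | not studied here | $k^{1/3-\epsilon}(\ln L)^C$ |

Thus, up to logarithms of the input length, the first three exponents are exact. The first and last rows show that in two-stage problems ellipsoids admit better approximations than boxes. The upper bounds are proved in Sections 2 and 3, and the lower bounds in Section 4.

The results have two limits. In the hard instances $m$ is superpolynomial in $k$, and we claim no hardness when $m$ is polynomial in $k$. Also, we do not settle the case of an uncertain linear matrix inequality with a single ellipsoid and no recourse.

## 2 Products of linear inequalities

Let $F$ be an $m\times n$ matrix with rows $f_1^T,\dots,f_m^T$. Put
$$\mathbf K=\{z:Fz\ge0\},\qquad \mathcal N(F)=\{F^T\Lambda F:\ \Lambda=\Lambda^T,\ \Lambda_{ij}\ge0\ \ \forall i,j\}.$$
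The cone $\mathcal N(F)$ is polyhedral, and its quadratic forms are nonnegative on $\mathbf K$. By Farkas' lemma, it contains the product of any two linear forms that are nonnegative on $\mathbf K$. Define
$$s=\left\lceil\sqrt{2\ln(48m)}\right\rceil,\qquad \vartheta(k,m)=\left\lceil(2ks^2)^{1/4}\right\rceil=O\big((k\ln 2m)^{1/4}\big).$$

**Theorem 2.1** *Let $t\in\mathbf R^n$, let $V$ be a matrix with $n$ columns and rank at most $k$, and let $\vartheta\ge\vartheta(k,m)$. If*
$$tt^T-V^TV\notin\mathcal N(F),\tag{1}$$
*then there exists $z\in\mathbf K$ with*
$$\vartheta\|Vz\|_2>t^Tz.\tag{2}$$
*For rational data, (1) can be decided by linear programming. When it holds, such a $z$ can be found in expected polynomial time.*

**Proof.** By Farkas' lemma, (1) gives a symmetric matrix $X$, computable by linear programming, such that
$$f_i^TXf_j\ge0\quad\forall i,j,\qquad t^TXt<\mathrm{Tr}\,H,\quad\text{where } H=VXV^T.\tag{3}$$
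The $m$ points $Xf_i$ belong to $\mathbf K$. If one of them satisfies (2), we are done. Otherwise, with $\bar z=Xt$,
$$\vartheta\|VXf_i\|_2\le t^TXf_i=f_i^T\bar z,\qquad i=1,\dots,m.\tag{4}$$

Let $g$ be a vector of independent random signs, and put
$$z_\pm=\bar z\pm\frac{\vartheta}{s}XV^Tg .$$
We have $f_i^TXV^Tg=g^TVXf_i$. By Hoeffding's inequality, its absolute value exceeds $s\|VXf_i\|_2$ with probability at most $2e^{-s^2/2}\le1/(24m)$. In view of (4), both $z_+$ and $z_-$ belong to $\mathbf K$ with probability at least $1-1/24$.

Next, $\mathbf E\|Hg\|_2^2=\|H\|_F^2$, and
$$\mathbf E\|Hg\|_2^4=\|H\|_F^4+2\sum_{i\ne j}(H^2)_{ij}^2\le3\|H\|_F^4 .$$
The matrix $H$ has rank at most $k$. So by the Paley–Zygmund inequality, with probability at least $1/12$,
$$\|Hg\|_2^2\ge\tfrac12\|H\|_F^2\ge\frac{(\mathrm{Tr}\,H)^2}{2k}.\tag{5}$$

With probability at least $1/24$ both events occur. Suppose that they do, and that neither $z_+$ nor $z_-$ satisfies (2). Then
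$$\frac{2\vartheta^2}{s}\|Hg\|_2=\vartheta\|V(z_+-z_-)\|_2\le t^T(z_++z_-)=2t^TXt .$$
Since $\vartheta^2\ge s\sqrt{2k}$, (5) gives $t^TXt\ge|\mathrm{Tr}\,H|$, which contradicts (3). Hence each trial succeeds with probability at least $1/24$. ■

**Corollary 2.1** *Let $\mathcal Z=\{\zeta:D\zeta\le d\}$ be a nonempty polytope given by $m$ inequalities, let $P$ have $k$ rows, and let $R=\max_{\zeta\in\mathcal Z}\|p+P\zeta\|_2$. There is an explicit linear program of polynomial size whose value lies between $R^2$ and $\vartheta^2(k,m+1)R^2$.*

**Proof.** Write $z=(z_0,\zeta)$, and let $e^Tz=z_0$. Let $Fz\ge0$ be the system
$$z_0\ge0,\qquad D\zeta\le z_0d,\tag{6}$$
and let $V=[p,P]$. Minimize $\gamma$ subject to $\gamma ee^T-V^TV\in\mathcal N(F)$. Every feasible $\gamma$ is at least $R^2$. Theorem 2.1 with $t=\vartheta Re$ shows that $\gamma=\vartheta^2R^2$ is feasible. ■

Applied to $\mathcal Z\times\mathcal Z$ and the map $(\zeta,\zeta')\mapsto\zeta-\zeta'$, the corollary approximates the diameter of a polytope in $\mathbf R^k$ within $O((k\ln m)^{1/4})$.

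## 3 Approximate robust counterparts of generic programs

Throughout this section, $\vartheta=\vartheta(k,m+2)$.

### 3.1 Uncertainty sets for quadratic constraints

For $(Q)$ we take a polytope
$$\mathcal V=\{\zeta:D\zeta\le d\}\ni0$$
given by $m$ inequalities. Passing to its linear span, we assume that it has a nonempty interior.

The *set of data perturbations* $\mathcal W$ is the image of $\mathcal V$ under the linear map that sends $\zeta$ to the affine function $x\mapsto(P(x)\zeta,\sigma^T(x)\zeta)$. This map may have a large kernel. We say that $\mathcal W$ has *asymmetry at most $\kappa$*, where $\kappa\ge1$, if $-\mathcal W\subset\kappa\mathcal W$. The symmetric case is $\kappa=1$.

**Remark 3.1** *Intersections of ellipsoids reduce to this setting.* Let the uncertainty set be a bounded intersection of sets $\Pi_l(B_l)+E_l$. Here $B_l$ is the unit ball of $\mathbf R^{n_l}$, $\Pi_l$ is affine and $E_l$ is a subspace. Suppose that the nominal data correspond to points $u_l$ with $\|u_l\|_2\le1-\delta$.

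By Ben-Tal and Nemirovski (2001), there is a projection $\widehat B_l$ of a polytope with $O(n_l\ln(2/\delta))$ facets such that $B_l\subset\widehat B_l\subset(1+\delta)B_l$. For rational versions, see Kocuk (2021). Then
$$B_l-u_l\subset\widehat B_l-u_l\subset2(B_l-u_l).$$
Replacing each $B_l$ by $\widehat B_l$ therefore enlarges $\mathcal W$, and its asymmetry, by a factor of at most $2$. The two theorems below thus hold for such sets, with $m=O(\sum_ln_l\ln(2/\delta))$ and a constant factor loss.

For a fixed $x$, which we omit from the notation, the first inequality of $(Q)$ reads $\varphi(\zeta)\ge0$, where
$$\varphi(\zeta)=\beta+\ell^T\zeta-\|P\zeta\|_2^2,\qquad \beta=\lambda\tau-\|p\|_2^2,\qquad \ell=\lambda\sigma-2P^Tp.\tag{7}$$

### 3.2 Quadratic constraints: an explicit approximation

Let $F$ and $e$ be as in (6). Put $M(x)=[p(x),P(x)]$, and let $w(x)$ be the vector $(\tau(x),\sigma(x))$.

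**Theorem 3.1** *If $\mathcal W$ has asymmetry at most $\kappa$, then the system*
$$\begin{pmatrix}\frac12\left(ew^T(x)+w(x)e^T\right)-F^T\Lambda F& M^T(x)\\ M(x)&\lambda(x)I\end{pmatrix}\succeq0,\qquad \Lambda=\Lambda^T,\quad\Lambda_{ij}\ge0\ \ \forall i,j,\tag{8}$$
*in the variables $x\in\mathcal X$ and $\Lambda$ is an $\alpha$-conservative approximation of the robust counterpart of $(Q)$, with*
$$\alpha=2\sqrt\kappa\,\vartheta=O\big(\sqrt\kappa\,(k\ln m)^{1/4}\big).$$

**Proof.** Let (8) hold, let $\zeta\in\mathcal V$, and put $z=(1,\zeta)$. Since $(Fz)^T\Lambda(Fz)\ge0$,
$$\begin{pmatrix}w^Tz&(Mz)^T\\ Mz&\lambda I\end{pmatrix}\succeq0 .$$
This is equivalent to $(Q)$. So $x\in G(1)$.

Conversely, let $x\in G(\alpha)$, and write $W=\frac12(ew^T+we^T)$. If $\lambda=0$, then $Mz$ vanishes on a set with a nonempty interior, so $M=0$. Moreover, $w^Tz\ge0$ on $\mathbf K$, so $W\in\mathcal N(F)$, and (8) is solvable.

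Now let $\lambda>0$. From $\varphi(0)\ge0$ we get $\beta\ge0$. From $\varphi(\alpha\zeta)\ge0$ we get
$$0\le\alpha^2\|P\zeta\|_2^2\le\beta+\alpha\ell^T\zeta\qquad\forall\zeta\in\mathcal V.\tag{9}$$
Given $\zeta\in\mathcal V$, the asymmetry bound provides $\zeta'\in\mathcal V$ with $\ell^T\zeta'=-\ell^T\zeta/\kappa$. Applying (9) to $\zeta'$ gives $\alpha\ell^T\zeta\le\kappa\beta$. Hence
$$\vartheta^2\|P\zeta\|_2^2\le\frac{\vartheta^2(1+\kappa)\beta}{\alpha^2}\le\frac\beta2\qquad\forall\zeta\in\mathcal V.\tag{10}$$

The quadratic form of the matrix $\lambda W-M^TM$ at $z=(z_0,\zeta)$ is
$$z_0\left(\frac\beta\alpha z_0+\ell^T\zeta\right)+\beta\left(\frac12-\frac1\alpha\right)z_0^2+\left(\frac\beta2z_0^2-\|P\zeta\|_2^2\right).$$
All three terms belong to $\mathcal N(F)$.

- By (9), the first is a product of two linear forms that are nonnegative on $\mathbf K$.
- The second has a nonnegative coefficient, since $\alpha\ge2$.
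- For the third, use (10) and Theorem 2.1 with $t=\sqrt{\beta/2}\,e$ and $V=[0,P]$.

Thus $W-F^T\Lambda F=M^TM/\lambda$ for some symmetric $\Lambda$ with nonnegative entries. By the Schur complement, (8) holds. ■

### 3.3 Quadratic constraints: arbitrary polytopes

The dependence on the asymmetry can be removed by treating the possible magnitudes of the slack separately.

**Theorem 3.2** *For every rational polytope $\mathcal V\ni0$, the constraint $(Q)$ has an $\alpha$-conservative test with $\alpha=4\vartheta^2=O((k\ln m)^{1/2})$.*

**Proof.** Let $h(\zeta)=\beta+\ell^T\zeta$. First check $(Q)$ at $\zeta=0$. Then check by linear programming that $\tau+\sigma^T\zeta$ and $h(\zeta)$ are nonnegative on $\mathcal V$. Since $\varphi\le h$, any failure gives a violated scenario in $\mathcal V$. So assume that these checks succeed; in particular, $\beta\ge0$.

Choose an integer $J$, polynomial in the length of the input and of $x$, with the following property. At every vertex $\zeta$ of $\mathcal V$, each of the numbers $h(\zeta)$ and $\|P\zeta\|_2^2$ is either $0$ or lies in $[4^{1-J},4^J]$. For $j=-J,\dots,J$, let
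$$\mathcal V_j=\{\zeta\in\mathcal V:h(\zeta)\le4^{j+1}\}.$$
Apply Theorem 2.1 to the homogenized system (6) of $\mathcal V_j$, which has $m+2$ rows, with $t=2^je$ and $V=[0,P]$.

Suppose that (1) holds for some $j$. The point in (2) is nonzero, so it has $z_0>0$. We obtain $\zeta\in\mathcal V_j$ with
$$\vartheta^2\|P\zeta\|_2^2>4^j\ge h(\zeta)/4 .$$
Since $\beta\le\alpha\beta$,
$$\varphi(\alpha\zeta)\le\alpha\left(h(\zeta)-\alpha\|P\zeta\|_2^2\right)<0,$$
and we return $\alpha\zeta$.

Otherwise $\|P\zeta\|_2^2\le4^j$ on $\mathcal V_j$ for every $j$. Let $\zeta$ be a vertex of $\mathcal V$.

- If $h(\zeta)>0$, choose $j$ with $4^j\le h(\zeta)\le4^{j+1}$. Then $\varphi(\zeta)\ge0$.
- If $h(\zeta)=0$, then $\|P\zeta\|_2^2\le4^{-J}$. This forces $P\zeta=0$, and again $\varphi(\zeta)\ge0$.

As $\varphi$ is concave, it is nonnegative on $\mathcal V$, and we confirm that $x\in G(1)$. ■

### 3.4 Two-stage linear programming

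**Theorem 3.3** *When $\mathcal V$ is the unit Euclidean ball of $\mathbf R^k$, the constraint $(T)$ has an $\alpha$-conservative test with $\alpha=\vartheta+1=O((k\ln 2m)^{1/4})$.*

**Proof.** If $\mathrm{Ker}\,B^T=\{0\}$, every $x$ is feasible. Otherwise let the columns of $F$ form a basis of $\mathrm{Ker}\,B^T$, and put $t=F^Tb(x)$, $V=A^T(x)F$. By Farkas' lemma, $x$ is feasible for the perturbation $u$ if and only if
$$t^Tz+u^TVz\ge0\qquad\forall z\in\mathbf K.\tag{11}$$

If (11) fails for $u=0$, return $u=0$. Otherwise $t^Tz\ge0$ on $\mathbf K$. If $tt^T-V^TV\in\mathcal N(F)$, it follows that $\|Vz\|_2\le t^Tz$ on $\mathbf K$, and so $x\in G(1)$.

In the remaining case, Theorem 2.1 finds $z\in\mathbf K$ with $\vartheta\|Vz\|_2>t^Tz\ge0$. Obtain $u$ by rounding the coordinates of $-(\vartheta+1)Vz/\|Vz\|_2$ toward zero, to multiples of $1/k$. The rounding moves the vector by at most $1$ and does not increase its norm. Therefore $\|u\|_2\le\vartheta+1$, and
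$$t^Tz+u^TVz\le t^Tz-\vartheta\|Vz\|_2<0 .$$
We return $u$. ■

## 4 Intractability of less conservative approximations

The *randomized Exponential Time Hypothesis* (rETH) states that no bounded-error randomized algorithm decides the satisfiability of 3-CNF formulas with $n$ clauses in time $2^{o(n)}$. See Impagliazzo, Paturi and Zane (2001).

**Theorem 4.1** *Assume rETH, and fix $0<\epsilon<1/4$ and $C\ge0$. Consider any of the following classes of problems:*

- (i) *$(T)$ with the unit Euclidean ball; here $\theta=1/4$.*
- (ii) *$(T)$ with the unit box; here $\theta=1/3$.*
- (iii) *$(Q)$ with $\lambda\equiv\tau$, $\sigma\equiv0$ and a symmetric $\mathcal W$; here $\theta=1/4$.*
- (iv) *$(Q)$ with $\lambda\equiv1$ and asymmetry at most $4\sqrt k$; here $\theta=1/2$.*

*Let $\alpha=k^{\theta-\epsilon}(\ln L)^C$, where $L$ is the input length. No bounded-error randomized algorithm with running time $\exp\{O((\ln L)^{2-\epsilon})\}$ distinguishes instances with $\mathrm{Opt}(\alpha)\le1$ from instances with $\mathrm{Opt}(1)\ge2$.*

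*This holds for problems with a single decision variable. In (iii) and (iv), it holds for polytopes $\mathcal V$ with $0$ in their interior.*

The value of an $\alpha$-conservative approximation lies between $\mathrm{Opt}(1)$ and $\mathrm{Opt}(\alpha)$. So the theorem excludes all such approximations that can be built and solved in polynomial time. It also excludes polynomial-time $\alpha$-conservative tests. Part (iv) shows in addition that the exponent of $\kappa$ in Theorem 3.1 cannot be lowered.

### 4.1 Polytopes whose radius is hard to approximate

We use the following form of the PCP theorem (Dinur (2007)). There are a constant $\delta>0$ and a polynomial-time map from 3-CNF formulas with $n$ clauses to 3-CNF formulas $\Phi$ with $N\le n(\ln n)^{O(1)}$ clauses, such that:

- if the original formula is satisfiable, so is $\Phi$;
- otherwise, every assignment violates at least $\delta N$ clauses of $\Phi$.

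After padding, and decreasing $\delta$, we assume that $N$ is a large power of $4$.

**Proposition 4.1** *Fix an even integer $\nu\ge2$ and $(\mathsf p,\theta)\in\{(2,1/4),(1,1/3)\}$. Put $k=N^{2\nu}$ if $\mathsf p=2$, and $k=N^{3\nu}$ if $\mathsf p=1$. In randomized time $\exp\{O(\sqrt N\ln^3N)\}$ one can construct from $\Phi$ a polytope $\mathcal Z=\{z:Dz\le d\}$ and a matrix $M$ with $k$ rows, with the following properties. The origin is an interior point of $\mathcal Z$, the set $M\mathcal Z$ is symmetric, and with probability $1-o(1)$ the number $R=\max_{z\in\mathcal Z}\|Mz\|_{\mathsf p}$ satisfies*
$$R\ge\frac{k^\theta}{4N}\ \text{ if $\Phi$ is satisfiable},\qquad R\le1\ \text{ otherwise.}$$

The proof occupies the rest of this subsection. Put $q=N^\nu$. Let $r=q$ if $\mathsf p=2$, and $r=q^2$ if $\mathsf p=1$, so that $k=qr$.

**Random sets of clauses.** Choose sets of clauses $S_1,\dots,S_q$, putting each clause in each set independently with probability $N^{-1/2}$. With probability $1-o(1)$:

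- (a) every $S_i$ has at most $2\sqrt N$ clauses;
- (b) for every set $E$ of at least $\delta N/2$ clauses, fewer than $N$ indices $i$ satisfy $|S_i\cap E|\le\delta\sqrt N/4$.

Indeed, by Chernoff's bounds, (a) fails with probability at most $qe^{-\sqrt N/3}$, and (b) with probability at most $2^N(qe^{-\delta\sqrt N/16})^N$. If (a) fails we abort the construction. We assume (a) and (b) from now on.

Let $j=\lceil4\sqrt N/\delta\rceil$. Property (b) has the following consequence:

- (b′) among any $N$ of the sets $S_i$ there are at most $j$ that together cover all but fewer than $\delta N/2$ clauses.

To see this, choose sets greedily. While at least $\delta N/2$ clauses are uncovered, one of the $N$ given sets covers more than $\delta\sqrt N/4$ of them.

**The linear system.** A *label* of $S_i$ is an assignment to the variables of $S_i$ that satisfies all clauses of $S_i$. Each set has at most $2^{6\sqrt N}$ labels. A *sample* is a sequence $U$ of $T=\lceil\sqrt N\ln^2N\rceil$ clauses.

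Introduce a variable $\pi_{i,a}\ge0$ for each label $a$ of each $S_i$. Introduce a variable $\mu_{U,b}\ge0$ for each sample $U$ and each assignment $b$ to the variables of $U$. Let $\mathcal P$ be the polytope defined by
$$\sum_a\pi_{i,a}\le1,\qquad\sum_b\mu_{U,b}\le1,\qquad\sum_{a\text{ extends }\omega}\pi_{i,a}\le\sum_{b\text{ extends }\omega}\mu_{U,b}.\tag{12}$$
The last inequality is imposed for all $i$, all $U$, and all assignments $\omega$ to the variables common to $S_i$ and $U$.

This system has size $\exp\{O(\sqrt N\ln^3N)\}$. The polytope $\mathcal P$ contains $0$. It has a nonempty interior: take all $\mu_{U,b}$ small and positive, and all $\pi_{i,a}$ positive and much smaller.

**Lemma 4.1** *Let $\Phi$ be unsatisfiable, and for each $i$ let $\mathcal L_i$ be a list of at most $r$ labels of $S_i$. Then every $(\pi,\mu)\in\mathcal P$ satisfies*
$$\sum_{i=1}^q\sum_{a\in\mathcal L_i}\pi_{i,a}\le N .$$

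**Proof.** Call a collection of at most $j$ listed labels, belonging to distinct sets $S_i$, a *cover* if these sets cover all but fewer than $\delta N/2$ clauses. There are at most $(qr+1)^j$ covers.

Given a cover, call a variable *disputed* if two labels of the cover give it different values. Call a clause disputed if it contains a disputed variable. Form an assignment by giving each variable its value under some label of the cover, or an arbitrary value if no label mentions it. This assignment satisfies every covered clause that is not disputed. Since it violates at least $\delta N$ clauses, more than $\delta N/2$ clauses are disputed.

A uniformly random sample therefore contains no disputed clause with probability at most $e^{-\delta T/2}$. As $j\ln(qr+1)=O(\sqrt N\ln N)$, we have $(qr+1)^je^{-\delta T/2}<1$ for large $N$. So there is a single sample $U$ that contains a disputed clause of every cover. Fix it.

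For an assignment $b$ to the variables of $U$, let $I(b)$ be the set of indices $i$ such that some label in $\mathcal L_i$ agrees with $b$ on their common variables. We claim that $|I(b)|<N$. Otherwise, (b′) gives a cover all of whose labels agree with $b$. No variable of $U$ is then disputed for this cover, contrary to the choice of $U$.

For each $i$, sum the last inequality of (12) over the distinct restrictions $\omega$ of the labels in $\mathcal L_i$. This gives
$$\sum_{a\in\mathcal L_i}\pi_{i,a}\le\sum_{b:\ i\in I(b)}\mu_{U,b}.$$
Summing over $i$ bounds the total by $\sum_b\mu_{U,b}|I(b)|\le N$. ■

**Projection to dimension $k$.** Attach to each label $a$ of each $S_i$ an independent uniformly random vector $g_{i,a}\in\{\pm1\}^r$. With probability $1-o(1)$:

- (c) $\left\|\sum_{a\in\mathcal L}g_{i,a}\right\|_2\le r\sqrt N$ for every $i$ and every set $\mathcal L$ of at most $r$ labels of $S_i$.

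Indeed, a sum $\xi$ of at most $r$ independent signs satisfies $\mathbf E\exp\{\xi^2/(4r)\}\le\sqrt2$. So the inequality fails for a given pair $(i,\mathcal L)$ with probability at most $2^{r/2}e^{-rN/4}$. There are at most $q(2^{6\sqrt N}+1)^r$ pairs. We assume (c) from now on.

Define a linear map $M_0$ with values in $\mathbf R^k$ by
$$M_0(\pi,\mu)=(v_1,\dots,v_q),\qquad v_i=\sum_a\pi_{i,a}\,g_{i,a}\in\mathbf R^r .$$

*Suppose that $\Phi$ is satisfiable.* Set to $1$ the variables $\pi_{i,a}$ and $\mu_{U,b}$ that correspond to restrictions of one satisfying assignment, and set all other variables to $0$. This is a point of $\mathcal P$ whose image lies in $\{\pm1\}^k$. The image has Euclidean norm $q$ when $r=q$, and $\ell_1$-norm $q^3$ when $r=q^2$.

*Suppose that $\Phi$ is unsatisfiable,* and let $(\pi,\mu)\in\mathcal P$. Let $\mathcal L_i$ consist of the $r$ labels with the largest values $\pi_{i,a}$, or of all labels if there are fewer. Let $h_i=\sum_{a\in\mathcal L_i}\pi_{i,a}$. Then $h_i\le1$, and $\sum_ih_i\le N$ by Lemma 4.1.

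The remaining weights $\pi_{i,a}$ are each at most $1/r$, and their sum is at most $1$. They thus form a convex combination of vectors $r^{-1}\mathbf 1_{\mathcal L}$ with $|\mathcal L|\le r$. By (c),
$$\|v_i\|_2\le h_i\sqrt r+\sqrt N .$$
Consequently,
$$\|M_0(\pi,\mu)\|_2\le\sqrt{rN}+\sqrt{qN}\le2N\sqrt q\qquad(r=q),$$
$$\|M_0(\pi,\mu)\|_1\le rN+q\sqrt{rN}\le2Nq^2\qquad(r=q^2).$$

Divide $M_0$ by $2N\sqrt q$ if $\mathsf p=2$, and by $2Nq^2$ if $\mathsf p=1$. The largest $\ell_{\mathsf p}$-norm on $M_0\mathcal P$ is now at least $k^\theta/(2N)$ in the satisfiable case, and at most $1$ otherwise.

Finally, take an interior point $\bar z$ of $\mathcal P$, and put
$$\mathcal Z=(\mathcal P-\bar z)\times(\mathcal P-\bar z),\qquad M(z,z')=\tfrac12M_0(z-z').$$
Then $M\mathcal Z=\frac12(M_0\mathcal P-M_0\mathcal P)$ is symmetric. Since $0\in\mathcal P$, its radius is between one half of the radius of $M_0\mathcal P$ and that radius. This proves Proposition 4.1. ■

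### 4.2 Proof of Theorem 4.1

Apply Proposition 4.1 with $\mathsf p=1$ in case (ii), and with $\mathsf p=2$ in the other cases. Choose $\nu$ so large that $k^\epsilon\ge N^{C+3}$. With $\theta$ as in the theorem, put
$$a=\left\lceil k^{\theta-\epsilon}N^C\right\rceil .$$
The instances below have $\ln L=O(\sqrt N\ln^3N)$. So $\alpha\le a$ for large $N$, and $\mathrm{Opt}(\alpha)\le\mathrm{Opt}(a)$.

If $\Phi$ is unsatisfiable, then $R\le1$. If $\Phi$ is satisfiable and $N$ is large, then $R\ge2a$ in cases (i)–(iii), and $R^2\ge\sqrt k/(16N^2)\ge4a$ in case (iv). In every case we minimize a scalar $x\ge0$.

*Cases (i) and (ii).* Take the constraint
$$\exists y:\quad y\ge0,\quad D^Ty=M^Tu,\quad d^Ty\le ax .$$
By linear programming duality, it says that $\max_{z\in\mathcal Z}u^TMz\le ax$. Maximizing over the Euclidean ball or the box of radius $\rho$ gives $\mathrm{Opt}(\rho)=\rho R/a$.

*Case (iii).* Take $\mathcal V=\mathcal Z$ and the constraint $\|M\zeta/a\|_2\le x$. Again $\mathrm{Opt}(\rho)=\rho R/a$.

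*Case (iv).* Let $\zeta=(z,h)$, and take the constraint
$$\|Mz\|_2^2\le x\,(1/a+h).$$
The perturbation set is $\mathcal V=a^{-1}\mathcal V_0$, where
$$\mathcal V_0=\mathrm{Conv}\big(\{(0,-1/a)\}\cup(\mathcal Z\times\{1\})\big)=\{(z,h):\ h\le1,\ (1+a)Dz\le(1+ah)d\}.$$
This polytope has $0$ in its interior.

The section of $\mathcal V_0$ at height $h$ is $\frac{1+ah}{1+a}\mathcal Z$. For $|h|\le1/(4a)$ it contains $\mathcal Z/(4a)$. Since $M\mathcal Z$ is symmetric, the asymmetry is at most $4a\le4\sqrt k$.

The slack of the constraint is concave in $\zeta$, so it suffices to check the apex and the base of $\rho\mathcal V$. For $\rho\le a$ the apex imposes no restriction, and the base gives
$$\mathrm{Opt}(\rho)=\frac{\rho^2R^2}{a(1+\rho)} .$$
Hence $\mathrm{Opt}(a)\le R^2$ and $\mathrm{Opt}(1)=R^2/(2a)$.

In all four cases, with probability $1-o(1)$, an unsatisfiable formula gives $\mathrm{Opt}(\alpha)\le1$ and a satisfiable one gives $\mathrm{Opt}(1)\ge2$. An algorithm as in the theorem would thus decide 3-SAT in randomized time
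$$\exp\left\{O\big((\sqrt N\ln^3N)^{2-\epsilon}\big)\right\}=2^{o(n)},$$
which contradicts rETH. ■
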